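# Unbiased Kinetic Langevin Monte Carlo at Arbitrary Friction: A Sharp Criterion for Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UBUBU estimator of Chada, Leimkuhler, Paulin and Whalley removes the bias of kinetic Langevin Monte Carlo by driving discretizations at different stepsizes with common noise. Its guarantees require strong convexity and high friction, but it is run at low friction. We determine when it works, for every friction and for potentials that are strongly convex outside a ball. The answer is given by the moment Lyapunov function $\Lambda$ of the diffusion. If $\Lambda$ changes sign at $p_*<2$, the level variances are $h^{2p_*+o(1)}$ rather than $O(h^4)$, and we find the resulting convergence exponent of the estimator. Finite variance and finite expected cost are compatible if $\Lambda(1/2)<0$ and incompatible if $\Lambda(1/2)>0$. Every value of $p_*$ occurs for a single strongly convex target as the friction varies. With the friction rule of the original experiments, the variance is infinite for a two-parameter logistic regression. Finally, we give a modified coupling that restores finite variance at every friction, with no extra gradient evaluations.

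## 1. Introduction

Multilevel methods estimate a stationary expectation through a telescoping sum over stepsizes. Their efficiency depends on keeping two discretizations close for a long time. The UBUBU estimator [1] does this by giving both the same Brownian motion. For $m$-strongly convex potentials with $M$-Lipschitz gradient and bounded third derivative, it is unbiased, has finite variance and satisfies a central limit theorem (CLT), provided that the friction satisfies $\gamma\ge\sqrt{8M}$.

All experiments in [1] use instead $\gamma=\sqrt m$, with $m$ the least curvature at the mode. Friction of this order gives accelerated mixing [7]. However, fast mixing of each chain does not imply that two chains with common noise stay together.

### 1.1. Couplings without contractivity

Variance bounds for common-noise estimators usually rest on contractivity [12, 13]. For kinetic Langevin dynamics, synchronous coupling contracts throughout the strongly convex class when $\gamma>\sqrt M-\sqrt m$, and convexity alone does not suffice [18]. Wasserstein convergence without global dissipativity is studied in [10, 19, 23].

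Other work changes the estimator. Ruzayqat et al. [21] couple four Euler chains, and Darshan et al. [8] use sticky couplings for sensitivity analysis. The closest work is that of Fang and Giles [11]. They observe numerically that level variances grow exponentially in time for a chaotic system, and decay with a fractional exponent in a double well. They then use a change of measure to obtain a biased estimator with cost $O(\epsilon^{-2}\log^2\epsilon)$. We know of no earlier matching upper and lower bounds for the variance of synchronously coupled levels outside the contractive regime.

Our answer uses the moment Lyapunov function [2]. Its zeros are known to govern power laws for random linear recursions [17] and for two-point motions of stochastic flows [4].

### 1.2. Proposed approach

We consider
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t, \tag{1.1}$$
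with invariant law $\pi\propto e^{-U(x)-|v|^2/2}$, and ask: *for which $U$ and $\gamma$ does UBUBU have finite variance?*

The mechanism is as follows. The two levels differ by about $h^2$. Even if the flow usually contracts, a rare burst of expansion can raise this difference to order one. Such a burst has probability about $(h^2)^{p_*}$, where $\Lambda(p_*)=0$. A level costs about $h^{-1}$, so the threshold is $p_*=1/2$.

The main difficulty is the lower bound, because the discretization error is correlated with the burst and could cancel. We use a shift of the Brownian path, of bounded Cameron–Martin norm, that moves the fine chain by order $h^2$ and leaves the coarse chain exactly unchanged.

### 1.3. Our contributions

1. We determine the decay exponent of the level variances, at any friction and without global convexity (Theorem 3.1).
2. We obtain a sharp criterion for finite variance and the CLT, and the convergence exponent when they fail (Theorem 3.2).
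3. For strongly convex targets, we show that the critical friction has order $\sqrt M-\sqrt m$, and that every exponent occurs (Theorem 3.4).
4. We give a two-chain coupling that works at every friction (Theorem 3.6).

| Coupling | Potential | Condition | Finite variance and cost | Reference |
|---|---|---|---|---|
| synchronous | strongly convex | $\gamma\ge\sqrt{8M}$ | yes | [1] |
| synchronous | Assumption 2.1 | $\Lambda(1/2)<0$ | yes | this work |
| synchronous | Assumption 2.1 | $\Lambda(1/2)>0$ | no | this work |
| steered | Assumption 2.1 | any $\gamma>0$ | yes | this work |

*Table 1. Conditions for the validity of UBUBU with exact gradients.*

### 1.4. Organization

Section 2 gives the background, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Background & preliminary material

We work throughout under the following assumption.

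**Assumption 2.1.** $U\in C^3(\mathbb R^d)$, $\|\nabla^2U\|\le M$, $\nabla^3U$ is bounded, and $\nabla^2U\succeq mI$ outside some ball, where $m>0$. The initial law $\mu_0$ on $\mathbb R^{2d}$ has exponential moments of all orders.

### 2.1. The UBU scheme

Write $z=(x,v)$ and $A_0=\begin{pmatrix}0&I\\0&-\gamma I\end{pmatrix}$. Let $\sigma_h=h\sum_k\delta_{(k+1/2)h}$ for $h>0$, and let $\sigma_0$ be Lebesgue measure. Let $\varphi^h_t(z)=(X_t,V_t)$ solve
$$\varphi^h_t(z)=e^{tA_0}z-\int_0^te^{(t-s)A_0}\binom{0}{\nabla U(X_s)}\sigma_h(ds)+\sqrt{2\gamma}\int_0^te^{(t-s)A_0}\binom{0}{dW_s}. \tag{2.1}$$
For $h=0$ this is the flow $\varphi_t$ of (1.1). For $h>0$, its values at multiples of $h$ form the UBU chain [22]. Using the same $W$ for $h$ and $h/2$ gives the synchronous coupling of [1].

### 2.2. The UBUBU estimator

Fix $h_0>0$ and integers $B_0\ge0$ and $B,K\ge1$. Put $h_l=2^{-l}h_0$ and $t_l=(B_0+lB)h_0$.

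At level $l$, a fine chain $Z'=(X',V')$ with stepsize $h_l/2$ starts from $\mu_0$ at time $-Bh_0$. A coarse chain with stepsize $h_l$ and position $X^{\rm c}$ starts independently from $\mu_0$ at time $0$. The two are then synchronously coupled. For a Lipschitz function $f$ of position, set
$$D_l=D_l(f)=\frac1K\sum_{i=1}^K\big[f(X'_{t_l+ih_0})-f(X^{\rm c}_{t_l+ih_0})\big].$$

Sample sizes decrease by a factor $\phi_N\in(2,16)$ per level. We write
$$\phi_N=4^{q},\quad q\in(\tfrac12,2),\qquad n_l=c_NN4^{-ql},\qquad L=\min\{l:n_l\le1\},$$
where $c_N>0$ and $\phi_N$ do not depend on $N$. For $0\le c_R<2^{-q}$, the estimator is
$$S=\bar S+\sum_{l<L}S_l+\frac{D_L}{1-c_R}+\sum_{l>L}\frac{I_l}{n_l}\big(D_l-c_R^{\,l-L}D_L\big). \tag{2.2}$$
Here $\bar S$ averages $N$ independent copies of the coarse-chain average at level $0$, and $S_l$ averages $\lceil n_l\rceil$ independent copies of $D_l$. The $I_l$ are Bernoulli$(n_l)$. The variables $\bar S$, $S_l$, $I_l$ and the family $(D_l)_{l\ge L}$ are mutually independent. The condition $q>1/2$ is exactly what makes the expected cost finite, and the cost is then $O(N)$.

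**Proposition 2.2** ([1, Proposition 3.6 and Theorem 3.7]). *Suppose that $\mathbb E\bar S+\sum_l\mathbb ED_l=\pi(f)$ and $\mathbb ED_l^2\le C4^{-pl}$ for some $p>q$. Then $S$ is unbiased, has variance $O(1/N)$, and $\sqrt N(S-\pi(f))$ converges to a centred normal law.*

### 2.3. The moment Lyapunov function

Let $J^h_t=D\varphi^h_t$ and $J_t=J_t^0$, so that
$$\dot J_t=A(X_t)J_t,\qquad A(x)=\begin{pmatrix}0&I\\-\nabla^2U(x)&-\gamma I\end{pmatrix}.$$
For $p\ge0$, define
$$\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbb E_\pi\|J_t\|^p .$$
The limit exists by Lemma A.2. The function $\Lambda$ is convex and continuous, with $\Lambda(0)=0$. If it takes both signs, there is therefore a unique $p_*>0$ such that $\Lambda<0$ on $(0,p_*)$ and $\Lambda>0$ on $(p_*,\infty)$. We then say that $\Lambda$ *changes sign at* $p_*$.

## 3. Unbiased multilevel Monte Carlo at arbitrary friction

### 3.1. UBUBU with synchronous coupling

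**Theorem 3.1.** *Let $\gamma>0$. There is $B_*<\infty$ such that the following hold.*

*(i) Let $B\ge B_*$, $0<p\le2$ and $\Lambda(p)<0$. For every Lipschitz $f$ and every $r\ge p$,*
$$\mathbb E|D_l|^r\le Ch_l^{2p}\quad\text{for all }l,\qquad\text{and}\qquad \mathbb E\bar S+\sum_l\mathbb ED_l=\pi(f).$$

*(ii) Let $\Lambda(p)>0$ and $\epsilon>0$, with $B\ge1$ arbitrary. For all large $l$ there is a coordinate $i$ such that*
$$\inf_{a\in\mathbb R}\mathbb P\big(|D_l(x_i)-a|>h_l^{\epsilon}\big)\ge h_l^{2p}.$$

*In particular, if $\Lambda$ changes sign at $p_*\le2$ and $B\ge B_*$, then*
$$\max_i\operatorname{Var}D_l(x_i)=h_l^{2p_*+o(1)}.$$

*Proof.* See Appendices B and C. ∎

**Theorem 3.2.** *Let $\gamma>0$ and $\phi_N=4^q$.*

*(i) If $\Lambda(q)<0$ and $B\ge B_*$, then for every Lipschitz $f$ the estimator is unbiased, has variance $O(1/N)$ and satisfies the CLT.*

*(ii) If $\Lambda(p)<0$ for some $p<q$, and $B\ge B_*$, then for every Lipschitz $f$ the estimator is unbiased and $\mathbb E|S-\pi(f)|\le CN^{-p/(p+q)}$.*

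*(iii) If $\Lambda(p)>0$ for some $p<q$, take $f(x)=x$ coordinatewise. For every choice of $h_0,B_0,B,K,c_N,c_R$, we have $\mathbb E|S|^2=\infty$ for all $N$, and*
$$N^{p/(p+q)}\,|S-\pi(f)|\to\infty\quad\text{in probability}.$$

*Proof.* See Appendix D. ∎

**Remark 3.3.** By continuity, part (iii) applies exactly when $\Lambda(q)>0$, and it rules out the $\sqrt N$ CLT. Thus some admissible $\phi_N$ gives finite variance if $\Lambda(1/2)<0$, and none does if $\Lambda(1/2)>0$. For the value $\phi_N=4$ used in [1], the deciding quantity is $\Lambda(1)$. If $\Lambda$ changes sign at $p_*<q$ and $B\ge B_*$, the error in the posterior mean is $N^{-p_*/(p_*+q)+o(1)}$ in probability.

### 3.2. Strongly convex targets

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $0<m<M$, and consider potentials with $mI\preceq\nabla^2U\preceq MI$ everywhere.*

*(i) If $\gamma>\sqrt M-\sqrt m$, then $\Lambda(p)<0$ for all such $U$ and all $p>0$.*

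*(ii) There is such a $U$, analytic and with $d=1$, for which $\Lambda(p)>0$ for all $p>0$ whenever $\gamma\le c(\sqrt M-\sqrt m)$.*

*(iii) For this $U$ and every $p_*>0$, there is a friction at which $\Lambda$ changes sign at $p_*$.*

*Proof.* See Appendix E. ∎

**Remark 3.5.** Part (i) is the contraction result of [18]. Part (ii) uses a parameter-uniform version of the known instability of weakly perturbed Hamiltonian systems with one degree of freedom [3]. Part (iii) shows that the level variances can decay like $h^{b+o(1)}$ for any $b\in(0,4]$. For $b<1$ the levels do synchronize and the estimator is unbiased, yet its variance is infinite.

### 3.3. UBUBU with steered coupling

Fix $\tau=h_j$ with $M\tau^2\le1/4$. At levels $l\ge j$, divide positive time into windows of length $\tau$. The coarse chain uses $W$, and the fine chain uses $W'$, constructed on each window as follows.

> **Steered coupling**
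> 1. Let $(y,w)$ be the fine state minus the coarse state. Let $\eta$ be the cubic with $(\eta,\dot\eta)(0)=(y,w)$ and $(\eta,\dot\eta)(\tau)=0$.
> 2. Put $g=(\ddot\eta+\gamma\dot\eta)/\sqrt{2\gamma}$, $\|g\|^2=\int_0^\tau|g|^2ds$ and $\Theta=\int_0^\tau g\cdot dW$.
> 3. With probability $\min\{1,e^{-\Theta-\|g\|^2/2}\}$, *shift*: set $dW'=dW+g\,ds$.
> 4. Otherwise *reflect*: set $dW'=dW-2\Theta\|g\|^{-2}g\,ds$.

This is the reflection-maximal coupling of the Gaussian coordinate $\Theta/\|g\|$, as in [6], applied to a polynomial control of the kind used in [14]. In particular, $W'$ is a Brownian motion and the reflection probability is at most $\|g\|$. The variable $\Theta$ is jointly Gaussian with the UBU increments, so no additional gradients are needed. We keep synchronous coupling at levels $l<j$, and generate different levels independently.

**Theorem 3.6.** *Let $\gamma>0$ be arbitrary and let $0<p<1$. With the steered coupling and $B$ sufficiently large, $\mathbb ED_l^2\le Ch_l^{2p}$ for every Lipschitz $f$. Hence, for $2<\phi_N<4$ and $B$ sufficiently large, $S$ is unbiased, has expected cost $O(N)$ and variance $O(1/N)$, and satisfies the CLT.*

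*Proof.* See Appendix B. ∎

## 4. Examples

### 4.1. Gaussian target

For a Gaussian target, $A$ is a constant matrix whose eigenvalues have negative real parts. Hence $\Lambda(p)<0$ for all $p,\gamma>0$. This justifies low friction for Gaussian targets. It also shows that Gaussian tests cannot reveal the failure in Theorem 3.2(iii).

### 4.2. Bayesian logistic regression

Take a standard normal prior on $\mathbb R^2$ and two observations with covariate $(s,0)$ and opposite labels. Up to a constant,
$$U(x)=\tfrac12|x|^2+2\log\cosh(sx_1/2).$$
The least curvature at the mode is $1$, so the rule of [1] gives $\gamma=1$.

**Proposition 4.1.** *For $\gamma=1$ and all sufficiently large $s$, we have $\Lambda(p)>0$ for every $p>0$. Consequently, for every choice of the remaining parameters, the synchronous UBUBU estimate of the posterior mean has infinite second moment, and $N^b|S-\pi(x)|\to\infty$ in probability for every $b>0$.*

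*Proof.* See Appendix E. ∎

## 5. Conclusion

The validity of synchronously coupled UBUBU is decided by the sign of a fractional moment exponent of the linearized diffusion. Strong convexity does not guarantee the right sign, and a longer burn-in cannot compensate for the wrong one. Steering the coupling removes the restriction.

Our constants are not explicit in the dimension or the condition number, and we treat exact gradients only. We do not decide finiteness of the variance when $\Lambda(q)=0$, or identify the best constant in Theorem 3.4. We make no claim about the sign of $\Lambda$ for the datasets used in [1].

## Appendix A. Notation and basic estimates

Constants $c,C$ are positive and may change from line to line. They do not depend on the level, on $N$, or on a time that tends to infinity. We write $Z_t=\varphi_t(Z_0)$ for an exact trajectory and $J_{s,t}$ for its Jacobian from time $s$ to time $t$. We put $W^*_t=\sup_{s\le t}|W_s|$, $\omega(z)=e^{|z|}$ and $\kappa=1+\gamma+M$.

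**Lemma A.1.** *In (a)–(c), let $t\le T$ be a multiple of $h$, or any $t\le T$ if $h=0$.*

*(a) $\|(J^h_t)^{\pm1}\|\le e^{\kappa t}$, and $z\mapsto J^h_t(z)$ is $C_T$-Lipschitz.*

*(b) $\sup_{s\le T}|\varphi^h_s(z)|\le C_T(1+|z|+W_T^*)$, and*
$$|\varphi^h_t(z)-\varphi_t(z)|+\|J^h_t(z)-J_t(z)\|\le C_Th(1+|z|+W^*_T).$$

*(c) $\|\varphi^h_t(z)-\varphi_t(z)\|_{L^r}\le C_{T,r}h^2(1+|z|)^2$ for every $r<\infty$.*

*(d) For all $t\ge0$, $|\varphi_t(z)|\le C_0e^{-c_0t}|z|+Y_t$, where $Y_t\le C_0(1+W_t^*)$ and $\mathbb Ee^{bY_t}\le e^{C_0(1+b^2)}$ for $b>0$. The constants are locally uniform in $\gamma$.*

*(e) There is $z_*=(x_*,0)$, with $\nabla^2U\succeq mI$ near $x_*$, that has the following property. For all $R,\delta>0$ there is $u_0$ such that, for each $u_1\ge u_0$, with positive probability $|\varphi_t(z)-z_*|\le\delta$ for all $|z|\le R$ and $t\in[u_0,u_1]$.*

*(f) The transition density of (1.1) is bounded above and away from zero when time ranges over a compact subset of $(0,\infty)$ and both states range over a compact set.*

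*Proof.* Part (a) and the first bound in (b) follow from (2.1) and Gronwall's inequality. Along the exact flow, the integrands in (2.1) and in its $z$-derivative are Lipschitz in time, with constant $C_T(1+|z|+W_T^*)$. This bounds the quadrature errors and gives the rest of (b).

For (c), let $g(s)=e^{(t-s)A_0}(0,\nabla U(X_s))$ along the exact flow. The Peano formula for the midpoint rule is
$$\int_0^tg\,ds-\int_0^tg\,d\sigma_h=\frac12\int_0^t\operatorname{dist}(s,h\mathbb Z)^2\,d\dot g(s).$$
The Itô process $\dot g$ has drift $O((1+|Z_s|)^2)$ and bounded diffusion coefficient. The Burkholder and Gronwall inequalities give (c).

For (d), let $d\Xi=-\Xi\,dt+\sqrt{2\gamma}\,dW$ with $\Xi_0=0$. For small $\epsilon$ and large $C$, the function $\mathcal V=U(x)+|v|^2/2+\epsilon\,x\cdot v+C$ is comparable to $1+|z|^2$. We have $x\cdot\nabla U\ge m|x|^2/2-C$. Differentiating along $(X_t,V_t-\Xi_t)$ therefore gives
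$$\tfrac{d}{dt}\sqrt{\mathcal V}\le-c_0\sqrt{\mathcal V}+C(1+|\Xi_t|).$$
Take $Y_t=C\big(1+|\Xi_t|+\int_0^te^{-c_0(t-s)}|\Xi_s|ds\big)$.

For (e), choose a vector $F$ of large norm. Every solution of $\nabla U(x)=F$ then lies far outside the ball of Assumption 2.1. A segment joining two solutions spends at most a small fraction of its length in that ball, so the average Hessian on it is positive. Thus the coercive function $U(x)-F\cdot x$ has a unique critical point $x_*$.

With $W_t=Ft/\sqrt{2\gamma}$, equation (1.1) is damped motion in this potential. By LaSalle's principle it converges to $z_*$, uniformly on bounded sets. Continuity of the flow in $W$ and the full support of Wiener measure give (e).

Part (f) follows from the two-sided Gaussian bounds for kinetic equations with Lipschitz drift in [9, Theorem 1.1]. ∎

Fix a multiple $T_0$ of $h_0$ with $C_0e^{-c_0T_0}\le1/4$. By (b) and (d), for grid times $T\ge T_0$ and for $h\ge0$ small enough depending on $T$,
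$$\|\omega(\varphi^h_T(z))\|_{L^r}\le C_r\,\omega(z)^{1/2}, \tag{A.1}$$
where $C_r$ does not depend on $T$. Iterating, all exponential moments of the chains started from $\mu_0$ are bounded uniformly in time and in small $h$.

**Lemma A.2.** *For $p>0$, the limit defining $\Lambda(p)$ exists and equals $\lim t^{-1}\log a_t(p)$, where*
$$a_t(p)=\sup_z\frac{\mathbb E_z[\|J_t\|^p\omega(Z_t)]}{\omega(z)}.$$
*There is $R_0$ such that $\mathbb E_\pi[\|J_t\|^p;|Z_0|\le R_0]\ge\frac12\mathbb E_\pi\|J_t\|^p$ for all $t$.*

*Proof.* On $[T_0,\infty)$, the function $a_t$ is submultiplicative and locally bounded, so it has an exponential rate. Put $g_t(z)=\mathbb E_z\|J_t\|^p$ and $\tilde a_t=\sup g_t/\omega\ge e^{-p\kappa t}$. Lemma A.1(d) with $b=\sqrt t$ gives, for large $t$,
$$\mathbb E_z[\omega(Z_t);|Z_t|>t^{2/3}]\le\omega(z)\,e^{-t^{7/6}/2}.$$
Hence $\tilde a_t\le a_t\le2e^{t^{2/3}}\tilde a_t$ for large $t$.

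Let $P$ be the transition kernel at time $T_0$. By Lemma A.1(a),
$$g_t\le e^{p\kappa T_0}g_{t+T_0}\le e^{2p\kappa T_0}Pg_t.$$
The part of $Pg_t(z)$ in which both states lie in the ball of radius $R$ is at most $C_R\pi(g_t)$, by Lemma A.1(f). The remainder is at most $Ce^{-R/2}\tilde a_t\omega(z)$, by (A.1). Taking $R$ large gives $\tilde a_t\le C\pi(g_t)$.

Conversely, $\pi(g_t1_E)\le\tilde a_t\,\pi(\omega1_E)$ for every set $E$. Both claims follow. ∎

## Appendix B. Upper bounds for the level differences

### B.1. A perturbed Harris lemma

We adapt the weak Harris argument of [15]. For a pair $(z,z')$, write $\Delta=z'-z$, $\Omega=\omega(z)+\omega(z')$ and $F=|\Delta|^p\Omega$.

**Lemma B.1.** *Let $P$ be a Markov kernel on pairs, depending on a small parameter $h\ge0$. Suppose that the following hold with constants independent of $h$.*

- *(H1) $P\Omega\le\Omega/2+C_1$.*
- *(H2) For some $\delta>0$, $PF\le F/4+Ch^{2p}\Omega$ whenever $|\Delta|\le\delta$.*
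- *(H3) For all $R,\epsilon>0$ there are $n\ge1$ and $b>0$ such that, for small $h$, $P^n1_{\{F\le\epsilon\}}\ge b$ on $\{\Omega\le R\}$.*

*Then, for small $h$,*
$$\mathbb E|\Delta_k|^p\le C(e^{-ck}+h^{2p})\,\mathbb E\Omega_0.$$
*The term $e^{-ck}$ can be omitted if $\Delta_0=0$.*

*Proof.* Take $n,b$ from (H3) with $R=8C_1$ and $\epsilon=\delta^p/4$. Choose $\beta\in(0,1]$ with $(1+\beta C_1)^n\le2$ and $6\beta C_1\le b/4$. Set
$$G=\min\{2F/\delta^p,\ 1+\beta\Omega\}.$$
If the first term attains the minimum, then $|\Delta|\le\delta$, so $PG\le G/4+Ch^{2p}\Omega$. Otherwise, (H1) gives $PG\le(1+\beta C_1)G$. We also have $P^n\Omega\le\Omega/2+2C_1$. There are three cases.

- If $G=2F/\delta^p$, the one-step bounds give $P^nG\le G/2+Ch^{2p}\Omega$.
- If $G=1+\beta\Omega$ and $\Omega>R$, then $P^nG\le1+\frac34\beta\Omega\le\frac{1+3\beta R/4}{1+\beta R}G$.
- If $G=1+\beta\Omega$ and $\Omega\le R$, then $P^nG\le1-b/2+6\beta C_1\le(1-b/4)G$.

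Thus $P^nG\le(1-c)G+Ch^{2p}\Omega$ everywhere. Iterate, using (H1) and $c|\Delta|^p\le G\le2\Omega$. Finally, $G=0$ when $\Delta=0$. ∎

We also use the following consequence of Hölder's inequality. If a family of variables $Y$ has uniformly bounded moments of all orders, then
$$\mathbb E|Y|^r\le C\big(\mathbb E|Y|^{p'}\big)^{p/p'}\qquad\text{for }p<p'\text{ and }r\ge p. \tag{B.1}$$

### B.2. Proof of Theorem 3.1(i)

Suppose that $\Lambda(p')<0$. We apply Lemma B.1, with exponent $p'$, to $(z,z')\mapsto(\varphi_T(z),\varphi^h_T(z'))$. Here $T\ge T_0$ is a multiple of $h_0$ with $3\cdot4^{p'}a_T(p')\le1/8$.

Condition (H1) follows from (A.1). Condition (H3) follows from Lemma A.1(c) and (e).

For (H2), take $\delta$ small. When $|\Delta|\le\delta$, Lemma A.1(a) gives
$$|\varphi_T(z')-\varphi_T(z)|\le2\|J_T(z)\|\,|\Delta|,\qquad \omega(\varphi_T(z'))\le2\omega(\varphi_T(z)).$$
Lemma A.1(c) and (A.1) give $\mathbb E|\omega(\varphi^h_T(z'))-\omega(\varphi_T(z'))|\le Ch^2\Omega$. Using these two estimates again for the discretization error, we obtain
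$$PF\le4^{p'}\big(3a_T(p')+Ch^2\big)F+Ch^{2p'}\Omega.$$
This is (H2) for small $h$.

We draw two conclusions. In both, times between multiples of $T$ are handled by Lemma A.1(a) and (c).

First, given $p$ with $\Lambda(p)<0$, choose $p'>p$ with $\Lambda(p')<0$. Start both components at $Z_0\sim\mu_0$. By (B.1),
$$\sup_{t\in h\mathbb N}\mathbb E|\varphi^h_t(Z_0)-\varphi_t(Z_0)|^r\le Ch^{2p}\qquad(r\ge p). \tag{B.2}$$

Second, take $h=0$ and one fixed exponent at which $\Lambda$ is negative. Jensen's inequality and (B.1) give
$$\mathbb E|\varphi_t(Z_0)-\varphi_t(\tilde Z_0)|^r\le C_re^{-c\min(r,1)t}\qquad(r>0) \tag{B.3}$$
for initial states with bounded exponential moments. Here $c$ does not depend on $r$ or $p$.

Compare each of the two chains in $D_l$ with the exact flow from its own starting point, using (B.2). Then compare the two exact flows using (B.3). Since $p\le2\min(r,1)$, we get $\mathbb E|D_l|^r\le Ch_l^{2p}$ for $B\ge B_*:=4\log2/(ch_0)$. The finitely many levels at which $h_l$ is not small have finite moments.

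Taking $\tilde Z_0\sim\pi$ shows that the level means converge to $\pi(f)$, which gives the telescoping identity. ∎

### B.3. Proof of Theorem 3.6

Put $|(y,w)|_\tau=|y|+\tau|w|$. The cubic satisfies $\sup|\eta|\le|\Delta|_\tau$. First consider exact flows on a window in which the shift is chosen. Their position difference is $\eta+\rho$, where
$$\ddot\rho+\gamma\dot\rho=-H_s(\eta+\rho),\qquad\rho(0)=\dot\rho(0)=0,\qquad\|H_s\|\le M.$$
Since $M\tau^2\le1/4$, we have $\sup|\rho|\le\frac18\sup|\eta+\rho|$ and $\tau\sup|\dot\rho|\le\frac14\sup|\eta+\rho|$. The difference at the end of the window therefore satisfies
$$|\Delta_{\rm new}|_\tau\le\tfrac37|\Delta|_\tau. \tag{B.4}$$
For UBU chains we must add the two discretization errors on the window. Both noises are Brownian motions, so Lemma A.1 applies to these errors.

We apply Lemma B.1 with $p<1$ to the steered pair over a time $T\ge T_0$ that is a multiple of $h_0$. Condition (H1) again follows from (A.1).

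For (H2), the event of no reflection contributes to $PF$ at most
$$C'2^{-pT/\tau}F+Ch^{2p}\Omega,$$
where $C'$ does not depend on $T$. Choose $T$ so that the first term is at most $F/8$. Summing over the window of the first reflection, the probability of any reflection is at most $C|\Delta|+Ch^2(1+|z|+|z'|)^2$. For $p'\in(p,1)$, Hölder's inequality and (A.1) bound the contribution of this event by $C(|\Delta|^{p'}+h^{2p'})\Omega$. Condition (H2) follows for small $\delta$.

For (H3), consider the event that $W^*_{nT}\le1$ and every window uses the shift. On $\{\Omega\le R\}$, (B.4) and Lemma A.1(b) keep the differences bounded for small $h$. Integration by parts then bounds $|\Theta|$, so each shift has conditional probability bounded below. The event thus has probability at least some $b(n,R)>0$. On it, Lemma A.1(d) and (B.4) give $F_n\le C_R(2^{-n}+C_{n,R}h)^p$. Choose $n$ large and then $h$ small.

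The pair is time-homogeneous at multiples of $h_0$. For such a time $t$, start the blocks at $t\bmod T$. We obtain $\mathbb E|\Delta_t|^p\le C(e^{-ct}+h^{2p})$.

Use this with a slightly larger exponent, take $B$ large, and apply (B.1). This gives $\mathbb ED_l^2\le Ch_l^{2p}$. The same argument, with a stationary exact trajectory in place of the fine chain, shows that the level means converge to $\pi(f)$. Proposition 2.2 with $p\in(q,1)$ completes the proof. ∎

## Appendix C. Lower bounds for the level differences

Let $\Lambda(p_0)>0$. We prove Theorem 3.1(ii) with exponent $p_0$.

By convexity, we can choose $p<p_0$ at which $\Lambda$ is positive and differentiable. Then $\alpha=\Lambda'(p)>0$. Fix $0<\epsilon<\min(\alpha/5,1/2)$. Let $\tau=h_j\le\min(1,h_0/2)$ be a sufficiently small constant, unrelated to the one in Section 3.3. Let $\mathsf P(x,v)=x$.

### C.1. Bursts of expansion

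**Lemma C.1.** *There is a multiple $T$ of $h_0$ with the following property. For large $n$, put $t=nT$, $u=\lceil\sqrt n\rceil T$ and $\beta_k=\|J_{(k-1)T,kT}\|$. There are a deterministic $\tau'\in\{0,\tau\}$ and an event $E_n$ with $\mathbb P_\pi(E_n)\ge ce^{-p(\alpha+\epsilon)t}$, on which $|Z_0|\le R_0$ and*
$$\prod_{k=i+1}^j2\beta_k\le e^{(\alpha+\epsilon)t}\qquad(0\le i<j\le n), \tag{C.1}$$
$$\|O_n\|\ge e^{(\alpha-2\epsilon)t},\qquad O_n:=\frac1K\sum_{i=1}^K\mathsf PJ_{t+u+\tau'+ih_0}. \tag{C.2}$$

*Proof.* Choose $\vartheta\in(0,p)$ such that
$$\Lambda(p\pm\vartheta)\le\Lambda(p)\pm\vartheta\alpha+\vartheta\epsilon/4.$$
By Lemma A.2, we can choose $T\ge T_0$ with $2\le e^{\epsilon T/4}$ and $a_T(r)\le e^{T(\Lambda(r)+\vartheta\epsilon/4)}$ for $r\in\{p,p+\vartheta\}$. Then
$$\mathbb E_\pi\big[\|J_t\|^p;\|J_t\|<e^{(\alpha-\epsilon)t}\big]\le e^{\vartheta(\alpha-\epsilon)t}\,\mathbb E_\pi\|J_t\|^{p-\vartheta}\le e^{t(\Lambda(p)-3\vartheta\epsilon/4+o(1))}.$$
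For fixed $i<j$, the Markov property gives
$$\begin{aligned}\mathbb E_\pi\big[\|J_t\|^p;\text{(C.1) fails at }i,j\big]&\le e^{-\vartheta(\alpha+\epsilon)t}\,2^{\vartheta n}\,\pi(\omega)\,a_T(p)^{n-j+i}a_T(p+\vartheta)^{j-i}\\&\le\pi(\omega)\,e^{t(\Lambda(p)-\vartheta\epsilon/4)}.\end{aligned}$$
Also, $\mathbb P_\pi(|Z_t|>t)\le Ce^{-ct^2}$.

Let $E'_n$ be the event that (C.1) holds, $|Z_0|\le R_0$, $|Z_t|\le t$ and $\|J_t\|\ge e^{(\alpha-\epsilon)t}$. The preceding bounds and Lemma A.2 give
$$\mathbb E_\pi[\|J_t\|^p;E_n']\ge\big(\tfrac12-o(1)\big)\mathbb E_\pi\|J_t\|^p\ge1.$$
On $E_n'$ we have $\|J_t\|\le e^{(\alpha+\epsilon)t}$, so $\mathbb P_\pi(E_n')\ge e^{-p(\alpha+\epsilon)t}$.

It remains to make the expansion visible in the average of positions. The eigenvalues of $A_*=A(x_*)$ have negative real parts, so the geometric sum $\Sigma=K^{-1}\sum_{i=1}^Ke^{ih_0A_*}$ is invertible. Since $\mathsf Pe^{\tau A_*}(0,w)=\tau w+O(\tau^2|w|)$, the map
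$$\xi\mapsto(\mathsf P\Sigma\xi,\ \mathsf Pe^{\tau A_*}\Sigma\xi)$$
is injective for small $\tau$. Hence, if $Z$ stays close enough to $z_*$ on $[t+u,t+u+\tau+Kh_0]$, then
$$\max_{\tau'\in\{0,\tau\}}\Big|\frac1K\sum_{i=1}^K\mathsf PJ_{t+u,\,t+u+\tau'+ih_0}\,\xi\Big|\ge c|\xi|\qquad\text{for all }\xi.$$
By Lemma A.1(d) and (e), this has conditional probability at least $c$ given $E_n'$. Moreover, $\|J_{t+u}\|\ge e^{-\kappa u}\|J_t\|$ and $u=o(t)$. Thus (C.2) holds for one of the two values of $\tau'$, and we select the more probable one. ∎

### C.2. A perturbation that the coarse chain cannot see

**Lemma C.2.** *Let $h=h_l$ be small. Suppose that either*

- *(a) $s_0\ge0$ is a multiple of $\tau$ and $0<\zeta\le Ch^2$, or*
- *(b) $s_0=-\tau$ and $0<\zeta\le1$.*

*There are deterministic paths $k_1,\dots,k_{2d}$ of bounded Cameron–Martin norm, with derivatives supported in $[s_0,s_0+\tau]$, that have the following effect. Replacing $W$ by $W+k_j$ leaves the coarse chain unchanged at multiples of $h$, and displaces $Z'_{s_0+\tau}$ by $\zeta\Gamma e_j+O(\zeta^2)$.*

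*Here $\Gamma$ is a random matrix. On an event $\mathcal I$ of probability at least $c$, determined by time $s_0+\tau$, we have $\|\Gamma^{\pm1}\|+|Z'_{s_0+\tau}|\le C$.*

*Proof.* Measure time $s$ from $s_0$. For $\xi=(\xi_1,\xi_2)\in\mathbb R^{2d}$, set
$$\psi(s)=(1-s/\tau)\xi_1+\xi_2,\qquad\eta=\zeta\chi\psi,\qquad\dot k=\frac{\ddot\eta+\gamma\dot\eta}{\sqrt{2\gamma}}\quad\text{on }[0,\tau].$$
We take $\chi(s)=\sin^2(2\pi s/h)$ in case (a), and $\chi(s)=\sin^2(\pi s/\tau)$ in case (b). In both cases $\int|\dot k|^2\le C|\xi|^2$. The paths $k_j$ correspond to $\xi=e_j$.

The pair $(\eta,\dot\eta)$ vanishes at both ends of the window. The shift therefore changes the stochastic integral in (2.1) by $(\eta,\dot\eta)$ inside the window, and not at all afterwards. After subtracting this term, its only effect is to replace $\nabla U(X_s)$ by $\nabla U(X_s+\eta(s))$.

In case (a), $(\eta,\dot\eta)$ vanishes at all multiples of $h/2$, so the coarse chain is unchanged. At every gradient evaluation of the fine chain, however, $\chi=1$. In case (b), the coarse chain has not yet started.

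Since $\nabla^3U$ is bounded, for $|\xi|\le1$ the fine displacement is $\zeta\Gamma\xi+O(\zeta^2)$. Here $\Gamma\xi=(y,\dot y)(\tau)$, where $y(0)=\dot y(0)=0$ and
$$d\dot y=-\gamma\dot y\,ds-H_s(y+\chi\psi)\,\sigma_{h/2}(ds),\qquad H_s=\nabla^2U(X'_{s_0+s}).$$
Integrating gives $|y|\le C\tau^2|\xi|$ and
$$\xi_1\cdot\frac{y(\tau)}\tau+\xi_2\cdot\dot y(\tau)=-\int_0^\tau\chi\;\psi\cdot H_s\psi\;d\sigma_{h/2}+O(\tau^2|\xi|^2).$$
If $H_s\succeq mI$ throughout the window, the right side is at most $-c\tau|\xi|^2$ for small $\tau$ and $h/\tau$. This bounds $\|\Gamma^{-1}\|$.

Let $\mathcal I$ be the event that $Z'_{s_0}$ lies in a small fixed neighbourhood of $z_*$ and that $W$ oscillates by at most $1$ on the window. The moment bounds and Lemma A.1(c) and (f), applied on $[s_0-\tau,s_0]$, give $\mathbb P(\mathcal I)\ge c$. On $\mathcal I$ the position moves by $O(\tau)$ during the window, so $H_s\succeq mI$. ∎

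### C.3. Proof of Theorem 3.1(ii)

*Step 1: placing the burst.* Let $h=h_l$. Let $n$ be the largest integer for which $t=nT$ and $u=\lceil\sqrt n\rceil T$ satisfy both
$$t+u+3\tau\le t_l\qquad\text{and}\qquad\zeta:=e^{-(\alpha+7\epsilon)t}\ge h^2. \tag{C.3}$$
Then $n\to\infty$ with $l$. Put $s_1=t_l-t-u-\tau'\ge2\tau$.

If the second constraint fails at $n+1$, then $\zeta\le Ch^2$, and we use Lemma C.2(a) with $s_0=s_1-2\tau$. Otherwise $s_1$ is bounded, and we use Lemma C.2(b). In both cases, $\tau\le s_1-(s_0+\tau)\le C$.

Let $Z$ be the exact trajectory started from $Z'_{s_0+\tau}$ at time $s_0+\tau$ and driven by $W$. On $\mathcal I$, Lemma A.1(f) shows that its conditional law at time $s_1$ dominates $c\pi$ on the ball of radius $R_0$. So, with probability at least $ce^{-p(\alpha+\epsilon)t}$, the event $\mathcal I$ occurs and $Z_{s_1+\cdot}$ satisfies $E_n$.

Split the time from $s_0+\tau$ to $t_l+Kh_0$ into the initial interval ending at $s_1$, then $n$ blocks of length $T$, and then $O(\sqrt n)$ intervals of length $\tau$. On each of them we also require that:

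- the error of the fine scheme started on $Z$ is at most $h^2e^{\epsilon t}$;
- $|Z|$ and the oscillation of $W$ are at most $e^{\epsilon t}$.

By Lemma A.1(b)–(d) and Markov's inequality, these requirements fail with probability $O(e^{-bt})$ for every $b$. The resulting good event therefore still has probability at least $ce^{-p(\alpha+\epsilon)t}$. We work on this event.

*Step 2: linearization during the burst.* Consider the fine chain, either unshifted or shifted by some $k_j$. Let $d_k$ be its distance from $Z$ at time $s_1+kT$. Then $d_0\le C\zeta e^{\epsilon t}$.

On block $k$, the numerical Jacobian at any point within distance $d_{k-1}$ of $Z$ differs from the exact block Jacobian by at most $C(d_{k-1}+he^{\epsilon t})$. Since $h\le\sqrt\zeta$ and $\alpha\ge5\epsilon$, we have $he^{\epsilon t}\le e^{-5\epsilon t}$. Also, $\beta_k\ge e^{-\kappa T}$. Thus, as long as $d_{k-1}$ is small,
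$$d_k\le2\beta_kd_{k-1}+h^2e^{\epsilon t}.$$
Induction and (C.1) give
$$d_k\le Cn\,\zeta e^{\epsilon t}e^{(\alpha+\epsilon)t}=Cne^{-5\epsilon t}\qquad(k\le n).$$

On each block, the difference between the shifted and unshifted fine chains is therefore multiplied by a matrix within $Cne^{-5\epsilon t}$ of the exact block Jacobian. By telescoping and (C.1), the product of these matrices is within $Cn^2e^{(\alpha-4\epsilon)t}$ of $J_{s_1,s_1+t}$. The remaining intervals have total length $o(t)$, so they amplify these errors by at most $e^{o(t)}$.

The coarse chain is unchanged by the shift. For the vector $D_l=D_l(x)$, we conclude that
$$D_l(W+k_j)-D_l(W)=(O_n+\mathcal E_j)\,\delta_j,\qquad\|\mathcal E_j\|\le e^{(\alpha-4\epsilon)t+o(t)},$$
where $\delta_j$ is the displacement at time $s_1$.

By Lemmas C.2 and A.1(a), the matrix with columns $\delta_j/\zeta$ and its inverse are both bounded. By (C.2), there are then indices $i,j$ with
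$$\big|D_l(x_i)(W+k_j)-D_l(x_i)(W)\big|\ge c\zeta e^{(\alpha-2\epsilon)t}=ce^{-9\epsilon t}. \tag{C.4}$$

*Step 3: removing the shift.* For some deterministic pair $(i,j)$, (C.4) has probability at least $ce^{-p(\alpha+\epsilon)t}$. On that event, at least one of the two values lies farther than $ce^{-9\epsilon t}/3$ from any given $a\in\mathbb R$.

The Cameron–Martin formula and Hölder's inequality give $\mathbb P(W+k_j\in E)\le C_\epsilon\mathbb P(W\in E)^{1-\epsilon}$. This also holds when $E$ depends on the independent initial states. Hence, uniformly in $a$,
$$\mathbb P\big(|D_l(x_i)-a|>ce^{-9\epsilon t}/3\big)\ge c'e^{-p(\alpha+\epsilon)t/(1-\epsilon)}\ge c'h^{2p/(1-\epsilon)}.$$
The last inequality uses (C.3), which also gives $e^{-9\epsilon t}\ge h^{18\epsilon/\alpha}$. Since $p<p_0$ and $\epsilon$ is arbitrarily small, part (ii) follows.

The final statement of Theorem 3.1 follows by letting the exponents in (i) and (ii) tend to $p_*$. ∎

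## Appendix D. Error of the estimator

We prove Theorem 3.2.

**(i)** Choose $p\in(q,2)$ with $\Lambda(p)<0$. Apply Theorem 3.1(i) and Proposition 2.2.

**(ii)** Put $r=\max(p,1)$, $S_L=D_L$, and $S_l=I_lD_l/n_l$ for $l>L$. By Theorem 3.1(i), $\sum_l\mathbb E|D_l|<\infty$. Thus (2.2) converges in $L^1$ and is unbiased.

The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum Y_i|^r\le2\sum\mathbb E|Y_i|^r$ for independent centred variables and $1\le r\le2$. Together with a direct calculation for $l>L$, it gives
$$\mathbb E|S_l-\mathbb ES_l|\le C\min\big\{n_l^{-1/2}h_l^{p},\ n_l^{1/r-1}h_l^{2p/r}\big\}.$$
We have $n_l\asymp Nh_l^{2q}$ and $p<q<2$. The first bound therefore increases geometrically in $l$, and the second decreases geometrically. They cross where $n_l\asymp h_l^{-2p}$, and there both have order $N^{-p/(p+q)}$.

The terms involving $c_R$ contribute at most $C\mathbb E|D_L|$, which obeys the second bound at $l=L$. The term $\bar S$ contributes $O(N^{-1/2})$. Summing proves (ii).

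**(iii)** By Theorem 3.1(ii), some coordinate satisfies $\mathbb ED_l^2/n_l\to\infty$ along a subsequence. Conditioning on everything except $I_l$ gives, for this coordinate,
$$\mathbb ES^2\ge\frac{1-n_l}{n_l}\,\mathbb E\big(D_l-c_R^{\,l-L}D_L\big)^2\qquad(l>L).$$
Since $c_R^{2l}/n_l\to0$, we obtain $\mathbb ES^2=\infty$.

For the second claim, write $Q(Y,\delta)=\sup_a\mathbb P(|Y-a|\le\delta)$. For i.i.d. variables, the Kolmogorov–Rogozin inequality [20] states that
$$Q(Y_1+\dots+Y_n,\delta)\le C\big[n(1-Q(Y_1,\delta))\big]^{-1/2}.$$
Choose $p_1<p_2<p$ with $\Lambda(p_1)>0$, and choose $l=l(N)$ with $n_l\asymp h_l^{-2p_2}$. Then $l<L$ for large $N$. By Theorem 3.1(ii), some coordinate satisfies
$$Q\big(S_l,\ h_l^\epsilon/\lceil n_l\rceil\big)\le Ch_l^{p_2-p_1}\to0.$$
The same bound holds for $S$, because $S_l$ is independent of $S-S_l$. Finally, for small $\epsilon$,
$$h_l^\epsilon/n_l\asymp N^{-(p_2+\epsilon/2)/(p_2+q)}\gg N^{-p/(p+q)}.\qquad∎$$

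## Appendix E. Dependence on the friction

### E.1. An auxiliary instability result

Let $\lambda=\lim t^{-1}\mathbb E_\pi\log\|J_t\|$, which exists by subadditivity. By Jensen's inequality, $\Lambda(p)\ge p\lambda$.

Positivity of $\lambda$ for weakly perturbed systems with one degree of freedom goes back to [3]. We need it uniformly in a parameter, so we include a proof. The method, which combines Fisher information with Poincaré recurrence, is that of [5].

**Lemma E.1.** *Let $d=1$. Then $\lambda>0$ in each of the following cases:*

- *(a) $U=x^2/2+\varepsilon\cos x$, with $0<\varepsilon\le1/2$ and $\gamma\le c\varepsilon$, for an absolute constant $c>0$;*
- *(b) $U=x^2/(2s^2)+2\log\cosh(x/2)$, with $\gamma=1/s$ and $s$ large.*

*Proof. Step 1: an information inequality.* Suppose that $\lambda\le0$. Let $Z$ be stationary and put $\theta_t=J_t\theta_0/|J_t\theta_0|\in S^1$. Under $\mathbb P$, let $\theta_0$ be uniform and independent of $Z$. Under $\mathbb Q$, let $\theta_T$ be uniform and independent of $Z$. Since $\det J_T=e^{-\gamma T}$,
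$$\frac{d\mathbb P}{d\mathbb Q}=e^{\gamma T}|J_T\theta_0|^2,\qquad\text{so}\qquad \mathrm{KL}(\mathbb P\,|\,\mathbb Q)\le\gamma T+o(T).$$

For $a\in C_c^\infty(\mathbb R^2\times S^1)$, put $\mathcal Da=\partial_va-va$ and consider the Stratonovich integral
$$\mathcal S=\int_0^Ta(Z_t,\theta_t)\circ\big(dV_t+U'(X_t)dt\big).$$
Conversion to Itô form gives $\mathbb E_{\mathbb P}\mathcal S=\gamma\,\mathbb E_{\mathbb P}\int_0^T\mathcal Da\,dt$.

Under $\mathbb Q$, the process $(X_{T-t},-V_{T-t})$ solves (1.1), and $\theta_{T-t}$ is adapted to it and $\theta_T$. Conversion in reversed time shows that $\mathcal S+\gamma\int\mathcal Da\,dt$ is a martingale integral with quadratic variation $2\gamma\int a^2dt$. Hence
$$\mathbb E_{\mathbb Q}\exp\Big(\mathcal S+\gamma\int_0^T(\mathcal Da-a^2)dt\Big)=1.$$
The entropy inequality now gives $\gamma\,\mathbb E_{\mathbb P}\int_0^T(2\mathcal Da-a^2)dt\le\gamma T+o(T)$.

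Let $\nu$ be a limit of the time-averaged laws of $(Z_t,\theta_t)$. It is stationary and has $z$-marginal $\pi$. Optimizing over multiples of $a$ gives
$$\Big|\int\mathcal Da\,d\nu\Big|\le\|a\|_{L^2(\nu)}. \tag{E.1}$$

*Step 2: the limit of vanishing friction.* If the lemma fails, there is a sequence of parameters with $\lambda\le0$. In case (a) we may take $\gamma_n/\varepsilon_n\to0$ and $\varepsilon_n\to\varepsilon\in[0,1/2]$. In case (b) we may take $s_n\to\infty$.

The potentials converge, with all derivatives on compact sets, to some $\bar U$ with $\bar U''>0$. The Gibbs measures also converge. A limit $\nu$ of the measures from Step 1 satisfies (E.1), and it is invariant under the Hamiltonian flow of $\bar U$ lifted to tangent directions.

Write $\theta=(y,w)$, and let $e=\bar U'(x)y+vw$ be the variation of the energy. Apply (E.1) to $a=\chi\,\delta\arctan(e/\delta)$, with $\chi\in C_c^\infty$, and let $\delta\to0$. This gives $\int\chi w1_{\{e=0\}}d\nu=0$ for all $\chi$.

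The lifted flow crosses $\{w=0\}$ transversally, because $\bar U''>0$. Invariance therefore gives $\nu(w=0)=0$. We conclude that $e\ne0$ holds $\nu$-almost everywhere.

*Step 3: shear contradicts recurrence.* Suppose first that $\bar U$ is not quadratic. Its period $\mathcal T(E)$ at energy $E$ is then not constant. In case (a), its limits at low and high energy are $2\pi/\sqrt{1-\varepsilon}$ and $2\pi$. In case (b), it tends to infinity with $E$.

After $k$ periods, the tangent vector $\theta$ becomes $\theta-k\mathcal T'(E)\,e\,(v,-\bar U'(x))$. Its length thus diverges wherever $\mathcal T'(E)e\ne0$. The energy variation of the unnormalized tangent vector is conserved. So, on a set of positive $\nu$-measure, $e$ starts at a nonzero value and tends to zero along the lifted flow. This contradicts Poincaré recurrence.

The remaining case is (a) with $\varepsilon=0$. Here $\nu$ is invariant under lifted rotations. Let $\mathcal H_F$ denote the lifted Hamiltonian vector field of a function $F$. For rotation-invariant $g\in C_c^\infty$, stationarity gives
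$$\int\mathcal H_{\cos x}\,g\,d\nu_n=O(\gamma_n/\varepsilon_n)\to0.$$
Averaging over rotations yields $\int\mathcal H_{\bar F}g\,d\nu=0$, where $\bar F(|z|)$ is the circular average of $\cos x$. Since $\mathcal H_{\bar F}$ commutes with rotations, this identity extends to all $g\in C_c^\infty$. Hence $\nu$ is invariant under its flow.

This flow rotates the circle of radius $r$ with angular speed $\bar F'(r)/r$. The speed is not constant, since it tends to $-1/2$ at zero and to $0$ at infinity. The flow conserves $xy+vw$ for unnormalized tangent vectors, so the same shear argument gives a contradiction. ∎

### E.2. Proofs of Theorem 3.4(i)–(ii) and Proposition 4.1

For (i), put $k=\frac12\max\{\sqrt M+\sqrt m,\gamma\}$ and $\mathcal Q=|w+\gamma y/2|^2+k^2|y|^2$. Along the tangent equation,
$$\dot{\mathcal Q}=-\gamma\mathcal Q+2(w+\gamma y/2)\cdot\big(k^2+\gamma^2/4-\nabla^2U\big)y.$$
We have $(k-\gamma/2)^2<m$ and $M<(k+\gamma/2)^2$. The matrix in the last term therefore has norm uniformly less than $\gamma k$, and $\dot{\mathcal Q}\le-c\mathcal Q$.

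For (ii), note that $(X_{bt}/b,V_{bt})$ solves (1.1) with potential $U(b\,\cdot)$ and friction $b\gamma$. This scaling preserves the sign of $\lambda$. Apply it to Lemma E.1(a) with
$$\varepsilon=\min\Big\{\frac12,\frac{M-m}{M+m}\Big\},\qquad b^2=\frac M{1+\varepsilon}.$$
The rescaled Hessian lies in $[m,M]$, and $b\varepsilon\ge(\sqrt M-\sqrt m)/\sqrt6$. This proves (ii).

In Proposition 4.1, the two coordinates evolve independently. The first is Lemma E.1(b) rescaled with $b=s$, so $\Lambda(p)>0$ for all $p>0$. The remaining claims follow from Theorem 3.2(iii). ∎

### E.3. Proof of Theorem 3.4(iii)

*Step 1: a transition density.* Consider the process $(Z_t,J_t\xi)$ on $\mathbb R^2\times(\mathbb R^2\setminus\{0\})$. Brackets of $\partial_v$ with the drift yield $\partial_x$, and then $U^{(k)}(x)\,y\partial_w$ for every $k\ge3$. At each $x$, one of $U'''(x)$ and $U''''(x)$ is nonzero. Two further brackets with the drift yield $y\partial_y-w\partial_w$ and $w\partial_y$, modulo the fields already obtained.

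The parabolic Hörmander condition therefore holds. It follows that the process has a transition density that is jointly continuous in the initial and final states [16].

*Step 2: the positive zeros of $\Lambda$ are isolated.* Consider continuous functions on $\mathbb R^2\times S^1$ with the norm $\sup|\psi|/\omega$. For $\zeta\in\mathbb C$, define
$$\mathcal K_\zeta\psi(z,\theta)=\mathbb E_z\big[|J_{T_0}\theta|^\zeta\,\psi(Z_{T_0},\theta_{T_0})\big].$$
This family is entire, because $\big|\log|J_{T_0}\theta|\big|\le\kappa T_0$.

By (A.1), cutting off both states at radius $R$ changes the operator by $O(e^{-R/2})$ in norm, uniformly for bounded $\operatorname{Re}\zeta$. By Step 1, the cut-off operator has a continuous, compactly supported kernel. Hence $\mathcal K_\zeta$ is compact. The Riemann–Lebesgue lemma in the variable $\log|J_{T_0}\theta|$ also gives $\|\mathcal K_{ib}\|\to0$ as $b\to\infty$.

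By the analytic Fredholm theorem, $I-\mathcal K_\zeta$ is invertible outside a discrete set. For $p>0$, Lemma A.2 shows that the positive operator $\mathcal K_p$ has spectral radius $e^{T_0\Lambda(p)}$. The spectral radius of a positive operator belongs to its spectrum. The positive zeros of $\Lambda$ are therefore isolated, and by convexity $\Lambda$ changes sign at any such zero.

*Step 3: varying the friction.* Fix $p>0$. The set $\{\gamma:\Lambda(p)<0\}$ is open. Indeed, $a_T(p)<1$ for some large $T$. The ratio defining $a_T(p)$ is continuous in $(\gamma,z)$, and it tends to zero as $|z|\to\infty$, locally uniformly in $\gamma$.

Now suppose that $\Lambda(p)>0$, and take $R\ge R_0$ large. By Lemma A.2, the quantity $\mathbb E_\pi[\|J_t\|^p;|Z_0|\le R,|Z_t|\le t]$ grows exponentially. By Lemma A.1(d), a further time $\sqrt t$ brings the trajectory into $\{|z|<R\}$ with conditional probability at least $1/2$. During this time $\|J\|^p$ decreases by a factor of at most $e^{p\kappa\sqrt t}$. Thus
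$$\mathbb E_\pi\big[\|J_t\|^p;|Z_0|\le R,\ |Z_t|<R\big]\to\infty.$$

For initial and final states in the ball of radius $R$, Step 1 and Lemma A.1(f) bound the conditional density of $\theta_{T_0}$ given $Z_{T_0}$. So $\mathbb E[\,|\mathsf A\theta_{T_0}|^p\mid Z_{T_0}]\ge c\|\mathsf A\|^p$ there, for every matrix $\mathsf A$. Using Lemma A.1(f) again and the Markov property, we find a time $t$ with
$$\inf_{|z|\le R,\ |\theta|=1}\mathbb E_z\big[|J_t\theta|^p;|Z_t|<R\big]>1.$$
The expectation is lower semicontinuous in $(\gamma,z,\theta)$, so this inequality persists at nearby frictions. Iterating it gives $\Lambda(p)>0$ at those frictions.

The sets $\{\gamma:\Lambda(p)<0\}$ and $\{\gamma:\Lambda(p)>0\}$ are thus disjoint and open. They are nonempty by parts (i) and (ii). Since $(0,\infty)$ is connected, some friction has $\Lambda(p)=0$. By Step 2, $\Lambda$ changes sign at $p$ for this friction. ∎

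## References

1. N. K. Chada, B. Leimkuhler, D. Paulin and P. A. Whalley. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.
2. L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44 (1984).
3. P. H. Baxendale and L. Goukasian. Lyapunov exponents for small random perturbations of Hamiltonian systems. *Ann. Probab.* 30 (2002).
4. P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80 (1988).
5. J. Bedrossian, A. Blumenthal and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227 (2022).
6. N. Bou-Rabee, A. Eberle and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 30 (2020).
7. Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247 (2023).
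8. S. Darshan, A. Eberle and G. Stoltz. Sticky coupling as a control variate for sensitivity analysis. arXiv:2409.15500.
9. F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259 (2010).
10. A. Eberle, A. Guillin and R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47 (2019).
11. W. Fang and M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.
12. M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer and K. C. Zygalakis. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.* 30 (2020).
13. P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A (2014).
14. A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253 (2012).
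15. M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011).
16. K. Ichihara and H. Kunita. A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete* 30 (1974).
17. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).
18. P. Monmarché. Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalised Langevin diffusions. arXiv:2009.10828.
19. P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
20. V. V. Petrov. *Limit Theorems of Probability Theory.* Oxford University Press, 1995.
21. H. Ruzayqat, N. K. Chada and A. Jasra. Unbiased estimation using underdamped Langevin dynamics. arXiv:2206.07202.
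22. J. M. Sanz-Serna and K. C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. *J. Mach. Learn. Res.* 22 (2021).
23. K. Schuh and P. A. Whalley. Convergence of kinetic Langevin samplers for non-convex potentials. arXiv:2405.09992.
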